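# A SHORT PROOF OF DYNKIN'S THEOREM ON THE OPTIMAL STOPPING OF A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**1.** Consider a Markov process $(x_t,\zeta,\mathcal M_t,\mathbf P_x)$ with state space $E$ and lifetime $\zeta$, and a finite function $g\ge 0$ on $E$. Stopping at a Markov time $\tau$ pays $g(x_\tau)$, and the aim is to make the expected payment $\mathbf M_x g(x_\tau)$ as large as possible. For every function $f$ we put $f(x_\tau)=0$ when $\tau\ge\zeta$, in particular when $\tau=\infty$.

Dynkin (¹) identified the value of this problem for a countable chain and, for bounded $g$, gave a nearly optimal rule. This note gives a simpler proof of his theorem. Its difficult half, the lower estimate for that rule, is reduced to two pointwise comparisons, which involve no optional stopping, no martingale and no passage to the limit in time. The whole proof is in §§ 2–5 and relies on no cited result. Extensions occupy §§ 6–8; for continuous time, one assertion of (¹) turns out to need an extra hypothesis. Earlier proofs, and what is borrowed from them, are discussed in § 9.

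**2.** Throughout §§ 2–5, time is discrete, $E$ is at most countable, and $x_t$ is a homogeneous chain with transition probabilities $p(x,y)$, where $\sum_y p(x,y)\le1$. For $f\ge0$ write
$$Pf(x)=\sum_y p(x,y)f(y)=\mathbf M_xf(x_1).$$
The *entry time* of a set $\Gamma$ is $\tau=\inf\{t\ge0: x_t\in\Gamma\}$, with $\tau=\zeta$ if $\Gamma$ is never visited. Conditioning on the first step shows that its expected payment $u(x)=\mathbf M_xg(x_\tau)$ satisfies
$$u=g\ \text{ on }\Gamma,\qquad u=Pu\ \text{ outside }\Gamma. \tag{A}$$

**3.** Call $f:E\to[0,\infty]$ *excessive* when $Pf\le f$. Three elementary facts will be needed.

a) If $c\ge0$ is a constant and $f$ is excessive, then $c$ and $f+c$ are excessive.

b) Infima and increasing limits of excessive functions are excessive.

c) An excessive $f$ satisfies $\mathbf M_xf(x_\tau)\le f(x)$ for every Markov time $\tau$.

Fact a) follows from $P1\le1$, and b) from the monotonicity of $P$ and monotone convergence. For c), the event $\{\tau>n\}$ belongs to $\mathcal M_n$, so
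$$\mathbf M_xf(x_{\tau\wedge(n+1)})=\mathbf M_x[f(x_\tau);\tau\le n]+\mathbf M_x[Pf(x_n);\tau>n]\le \mathbf M_xf(x_{\tau\wedge n}).$$
Therefore $\mathbf M_x[f(x_\tau);\tau\le n]\le\mathbf M_xf(x_{\tau\wedge n})\le f(x)$, and we let $n\to\infty$.

**4.** The *excessive majorant* $s$ of $g$ is the infimum of all excessive functions $f\ge g$. By b) it is the least such function, and by a) it does not exceed $\sup g$. For $\varepsilon\ge0$ let $\tau_\varepsilon$ be the entry time of
$$\Gamma_\varepsilon=\{x: s(x)\le g(x)+\varepsilon\}.$$

**Theorem 1** (Dynkin). *For the chain of § 2 and every $g\ge0$,*
$$\sup_\tau\mathbf M_xg(x_\tau)=s(x),$$
*where $\tau$ ranges over all Markov times. For bounded $g$ and $\varepsilon>0$,*
$$s(x)-\varepsilon\le\mathbf M_xg(x_{\tau_\varepsilon})\le s(x). \tag{B}$$
*For finite $E$, $\mathbf M_xg(x_{\tau_0})=s(x)$.*

If $u$ is the expected payment of $\tau_\varepsilon$, the lower estimate in (B) says that $\min(s,u+\varepsilon)=s$. The proof rests on the observation that this minimum is excessive, although $u$ need not be.

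**5. Proof of Theorem 1.** By c), every Markov time satisfies $\mathbf M_xg(x_\tau)\le\mathbf M_xs(x_\tau)\le s(x)$. For the lower estimate, take $g$ bounded and $\varepsilon>0$, and put
$$u(x)=\mathbf M_xg(x_{\tau_\varepsilon}),\qquad f=\min(s,\,u+\varepsilon).$$

*First comparison: $f$ is excessive.* On $\Gamma_\varepsilon$ we have $u+\varepsilon=g+\varepsilon\ge s$, so that $f=s\ge Ps\ge Pf$. Outside $\Gamma_\varepsilon$ we have $Pu=u$, so that $Pf\le\min(Ps,\,Pu+\varepsilon)\le f$.

*Second comparison: $f\ge s$.* Since $s$ is bounded, there is a least number $c\ge0$ with $s\le f+c$. Then
$$g\le s\le f\ \text{ on }\Gamma_\varepsilon,\qquad g<s-\varepsilon\le f+c-\varepsilon\ \text{ outside }\Gamma_\varepsilon .$$
The excessive function $f+(c-\varepsilon)^+$ therefore lies above $g$, and hence above $s$. Thus $c\le(c-\varepsilon)^+$, which forces $c=0$. So $s\le f\le u+\varepsilon$, and (B) is proved.

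When $E$ is finite, take $\varepsilon$ below every positive value of $s-g$. Then $\tau_\varepsilon=\tau_0$, and letting $\varepsilon\downarrow0$ in (B) gives the last assertion.

For arbitrary $g$, write $v(x)=\sup_\tau\mathbf M_xg(x_\tau)$. By (B), the excessive majorant $s_n$ of $\min(g,n)$ is at most $v$. The functions $s_n$ increase to an excessive function lying above $g$. Hence $s\le\lim s_n\le v\le s$. ∎

**6.** The same proof gives three further known results.

*General state space.* Countability served only to define $s$ as an infimum without regard to measurability. On a measurable space, with all functions measurable, put instead
$$g_0=g,\qquad g_{n+1}=\max(g,Pg_n),\qquad s=\lim g_n. \tag{C}$$
The sequence increases and stays below every excessive $f\ge g$. Its limit satisfies $s=\max(g,Ps)$, so it is the least such $f$. The rest of the proof is unchanged.

*Finiteness of $\tau_\varepsilon$.* Let $g$ be bounded, $\varepsilon>0$ and $P1=1$. Adding a constant $K>0$ to $g$ adds $K$ to $s$ and does not alter $\Gamma_\varepsilon$. By (B),
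$$u(x)+K\,\mathbf P_x\{\tau_\varepsilon<\infty\}\ge s(x)+K-\varepsilon .$$
Letting $K\to\infty$ shows that $\tau_\varepsilon$ is almost surely finite.

*Unbounded payments.* Put $G=\sup_n g(x_n)$. Then (B) holds at each $x$ with $\mathbf M_xG<\infty$. Indeed, for $N>0$ the function $r(y)=\mathbf M_y(G-N)^+$ is excessive and $g\le r+N$, so $s\le r+N$. The first comparison did not use boundedness. The second applies to $f+r$ in place of $f$, with $c\le N$, and gives $s\le u+\varepsilon+r$. Finally, $r(x)\to0$ as $N\to\infty$.

Some restriction on $g$ is necessary for (B), as the familiar "double or nothing" example shows. On $E=\{0,1,2,\dots\}$ let the chain move from $n$ to $n+1$ with probability $1/2$ and be killed otherwise, and let $g(n)=2^n-1$. The function $2^n$ is excessive and $P^kg(n)=2^n-2^{-k}$. Hence $s(n)=2^n$, and $\Gamma_\varepsilon$ is empty for $\varepsilon<1$.

**7.** We turn to a standard process in continuous time, with the usual completed $\sigma$-algebras. All functions are taken universally measurable, and $P_tf(x)=\mathbf M_xf(x_t)$. A function $f\ge0$ is now *excessive* if $P_tf\le f$ for all $t$ and $P_tf\to f$ as $t\downarrow0$. We use two facts from the general theory of such processes (see (²), Ch. I, § 10 and Ch. II, §§ 2, 4).

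α) The entry time of a nearly Borel set is a Markov time.

β) An excessive $f$ is nearly Borel and finely continuous, $f(x_t)$ is almost surely right-continuous, and $\mathbf M_xf(x_\sigma)\le\mathbf M_xf(x_\tau)$ for Markov times $\tau\le\sigma$.

As in (¹), let $g$ be nearly Borel and lower semicontinuous in the fine topology (there denoted $C_0$). Then $\liminf_{t\downarrow0}g(x_t)\ge g(x)$ holds $\mathbf P_x$-almost surely. By Fatou's lemma, $f=g$ satisfies
$$\liminf_{t\downarrow0}P_tf\ge f. \tag{D}$$
The same remark, together with β), shows that our definition of an excessive function agrees with the one in (¹).

**Theorem 2** (Dynkin). *Let the process be standard, and let $g\ge0$ be nearly Borel and finely lower semicontinuous. Let $s^{(m)}$ be the excessive majorant of $g$ for the chain observed at the multiples of $2^{-m}$. Then $s^{(m)}$ increases to the least excessive function $s\ge g$, and $\sup_\tau\mathbf M_xg(x_\tau)=s(x)$.*

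**Proof.** Call $f\ge0$ *dyadically excessive* if $P_tf\le f$ for all dyadic rational $t>0$. A function excessive for the step $2^{-m-1}$ is excessive for the step $2^{-m}$. Hence the $s^{(m)}$ increase, and their limit $s$ is the least dyadically excessive function above $g$.

Property (D) is preserved by countable suprema. It is also preserved by each $P_h$, by Fatou's lemma and the identity $P_tP_h=P_hP_t$. In view of (C), the function $s$ satisfies (D). Given $t>0$, let dyadic rationals $t_k>t$ decrease to $t$. Then
$$P_ts\le P_t\bigl(\liminf_k P_{t_k-t}s\bigr)\le\liminf_kP_{t_k}s\le s .$$
Together with (D), this makes $s$ excessive, so it is the least excessive function above $g$.

The supremum of the expected payments is at most $s(x)$ by β). It is at least $s^{(m)}(x)$ for every $m$, by Theorem 1 on a general state space. ∎

**8.** Define $\Gamma_\varepsilon$ and $\tau_\varepsilon$ from this $s$ as in § 4. In § 8 of (¹), as it reads in translation, (B) is asserted for every bounded $g$ satisfying the hypotheses of Theorem 2. That is too much. For uniform motion to the right on the line, let $g$ be the indicator of $(0,\infty)$. Then $s\equiv1$, and $\Gamma_\varepsilon=(0,\infty)$ for $\varepsilon<1$. The process started at $-1$ is stopped at $0$ and earns nothing.

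One remedy is to assume that $g$ is right-continuous along paths. Another, which needs no further assumption, is to inspect the process on a fine grid. Let $\sigma_{\varepsilon,m}$ be the first nonnegative multiple of $2^{-m}$ at which the process is in $\Gamma_\varepsilon$, or $\zeta$ if there is none.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $g$ be bounded. Then for every $\varepsilon>0$*
$$\liminf_{m\to\infty}\mathbf M_xg(x_{\sigma_{\varepsilon,m}})\ge s(x)-\varepsilon,\qquad \mathbf M_xs(x_{\tau_\varepsilon})=s(x). \tag{E}$$
*If $g(x_t)$ is almost surely right-continuous, then (B) holds. If $g(x_t)$ and $s(x_t)$ are almost surely continuous on $[0,\zeta)$, and $\mathbf P_x\{\tau_\varepsilon<\tau_0=\zeta\}\to0$ as $\varepsilon\downarrow0$, then $\mathbf M_xg(x_{\tau_0})=s(x)$.*

**Proof.** Put $u_m(x)=\mathbf M_xg(x_{\sigma_{\varepsilon,m}})$ and $f_m=\min(s,u_m+\varepsilon)$. The first comparison of § 5, with $P=P_{2^{-m}}$, shows that $f_m=s$ on $\Gamma_\varepsilon$ and $P_{2^{-m}}f_m\le f_m$. By Fatou's lemma, $f=\liminf f_m$ is dyadically excessive. Since $s$ is the least dyadically excessive function above $g$, the second comparison gives $f\ge s$. This proves the inequality in (E).

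For $0<\delta<\varepsilon$ we have $\tau_\varepsilon\le\sigma_{\delta,m}$, so β) gives
$$s(x)\ge\mathbf M_xs(x_{\tau_\varepsilon})\ge\mathbf M_xs(x_{\sigma_{\delta,m}})\ge\mathbf M_xg(x_{\sigma_{\delta,m}}).$$
Letting $m\to\infty$ and then $\delta\downarrow0$ yields the equality in (E). If $g(x_t)$ is right-continuous, then so is $(s-g)(x_t)$. Hence $s(x_{\tau_\varepsilon})\le g(x_{\tau_\varepsilon})+\varepsilon$ almost surely, and (B) follows.

For the last assertion let $\varepsilon\downarrow0$, so that $\tau_\varepsilon$ increases to some $\tau^*\le\tau_0$. On $\{\tau_0<\zeta\}$, continuity gives $(s-g)(x_{\tau^*})=0$. On this event, therefore, $\tau^*=\tau_0$ and $s(x_{\tau_\varepsilon})\to g(x_{\tau_0})$. The event $\{\tau_0=\zeta\}$ contributes at most $\sup g\cdot\mathbf P_x\{\tau_\varepsilon<\tau_0=\zeta\}$ to $\mathbf M_xs(x_{\tau_\varepsilon})$. Bounded convergence in the equality of (E) completes the proof. ∎

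**9.** The closest earlier argument is Dynkin's own (¹); see also (³), Ch. 3. From it come the idea of raising an excessive function by a constant until it covers $g$, the treatment of finite $E$, the truncation, the use of dyadic steps, and the conditions for the optimality of $\tau_0$ in Theorem 3.

That argument works with the auxiliary function $s_\varepsilon(x)=\mathbf M_xs(x_{\tau_\varepsilon})$. It first compares the expectations of an excessive function at two Markov times, by means of discounted potentials. It deduces that $s_\varepsilon$ is excessive, identifies $s_\varepsilon$ with $s$ by examining near-maximum points of $g-s_\varepsilon$, and then returns to the actual payment. In § 5 the function $\min(s,u+\varepsilon)$ replaces $s_\varepsilon$. Its excessiveness is read off from (A), so both preparatory results disappear, and its equality with $s$ is already the desired estimate. Joining two superharmonic functions by a minimum is the classical pasting device of potential theory (see, for example, (⁴), Ch. 7). What is offered as new here is its application to $u+\varepsilon$, which I have not seen in earlier proofs.

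The martingale method goes back to Snell (⁵) and is presented in (⁶, ⁷), where results of the kind given in § 6 can also be found. It uses the equation $s=\max(g,Ps)$, the martingale property of $s(x_{n\wedge\tau_\varepsilon})$, and a separate argument about the paths that never stop. The method of Maingueneau (⁸), developed further in (⁹), uses the sets $\{g\ge\lambda s\}$ and a convex combination in place of the added constant. It still requires the supermartingale property of the analogue of $s_\varepsilon$. Lange and Ralph (¹⁰) recently reached the characterization of the value in continuous time through stopping at Poisson times. Their comparison argument works with functions whose discounted expectations vanish at infinity. The lower estimate in § 5 needs none of these ingredients: it uses only (A), fact a), the monotonicity of $P$ and the definition of $s$.

## CITED LITERATURE

¹ E. B. Dynkin, Optimal choice of the stopping time of a Markov process, *Dokl. Akad. Nauk SSSR*, **150**, 238 (1963).

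² R. M. Blumenthal, R. K. Getoor, *Markov Processes and Potential Theory*, New York, 1968.

³ E. B. Dynkin, A. A. Yushkevich, *Markov Processes: Theorems and Problems*, New York, 1969.

⁴ J. Heinonen, T. Kilpeläinen, O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*, Oxford, 1993.

⁵ J. L. Snell, *Trans. Amer. Math. Soc.*, **73**, 293 (1952).

⁶ J. Neveu, *Discrete-Parameter Martingales*, Amsterdam, 1975, Ch. VI.

⁷ A. N. Shiryaev, *Optimal Stopping Rules*, New York, 1978, Ch. 2.

⁸ M. A. Maingueneau, *Séminaire de Probabilités XII*, Lecture Notes in Math., **649**, 457 (1978).

⁹ M. Kobylanski, M.-C. Quenez, *Electron. J. Probab.*, **17**, no. 72 (2012).

¹⁰ R.-J. Lange, D. Ralph, Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872 (2026).
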